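# Large deviations of empirical measures in the multivariate stochastic order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the law of $n$ i.i.d. observations be an increasing image of a product measure on $\mathbb R^d$, $d\ge2$. We show that every symmetric increasing event has log-probability $-I+O(I^{d/(d+1)}+(ID)^{1/2}+D)$. Here $I$ is $n$ times a minimal Kullback–Leibler number, $D=n^{1-2/d}$ if $d\ge3$ and $D=(1+\log n)^4$ if $d=2$. The implied constant depends only on $d$, and no continuity, convexity or moment condition is needed. For $d\ge3$ and the uniform law, the order of the remainder is attained throughout $D\le I\le n$. If $d$ grows with $n$, the error is $o(n+I)$ uniformly over product laws if and only if $n^{1/d}/\sqrt d\to\infty$.

*Key words and phrases.* Large deviations, empirical measures, Kullback–Leibler information, stochastic order, likelihood ratio tests.

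## 1. Introduction

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from a probability measure (pm) $P$ on $\mathbb R^{d'}$. The empirical pm of $x=(x_1,\dots,x_n)$ is denoted by $\hat P_x$. Put $K(Q,P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$ and $K(Q,P)=\infty$ otherwise, and let $K(\Omega,P)$ be the infimum of $K(Q,P)$ over $Q\in\Omega$. With $\tau$ denoting the topology of setwise convergence, Groeneboom, Oosterhoff and Ruymgaart (1979) proved the following form of Sanov's theorem.

*If $K(\mathrm{int}_\tau\Omega,P)=K(\mathrm{cl}_\tau\Omega,P)$, then $n^{-1}\log\Pr\{\hat P_X\in\Omega\}\to-K(\Omega,P)$.*

On a finite sample space much more is true (Hoeffding (1965)).

*Uniformly over all symmetric events $A$ of positive probability,*
$$\log\Pr\{X\in A\}=-\min_{x\in A}nK(\hat P_x,P)+O(\log n).\tag{1.1}$$

Formula (1.1) requires no regularity and allows the event to depend on $n$. It covers moderate as well as large deviations, and it implies the optimality of the likelihood ratio test. For continuous data it has no meaning, since $K(\hat P_x,P)=\infty$.

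The applications treated by Groeneboom, Oosterhoff and Ruymgaart suggest a class of events for which a substitute may exist. The event that a sample mean lies in an upper orthant and the event that a trimmed mean exceeds a level are both *increasing*. In this paper we obtain an analogue of (1.1) for all symmetric increasing events and determine its range of validity.

Vectors are ordered coordinatewise, and "increasing" means nondecreasing. Write $Q\succeq Q'$ if $Q(V)\ge Q'(V)$ for every increasing Borel set $V$. A Borel set $A$ of samples is called *symmetric and increasing* if it is preserved by permuting the observations and by increasing any of them. Define
$$L(x)=n\inf\{K(Q,P):Q\succeq\hat P_x\},\qquad I(A)=\inf_{x\in A}L(x).\tag{1.2}$$
By Lemma 2.1, $L$ is the log likelihood ratio statistic for testing $P$ against all pms with an increasing $P$-density.

Our condition on $P$ involves an integer $d\ge2$ and a constant $B\ge1$. The maximum norm is denoted by $|\cdot|$.

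**(M)** *$P$ is the image of a pm $P_0$ under an increasing Borel map $q:\mathbb R^d\to\mathbb R^{d'}$, where $P_0$ has a density $p$ satisfying $p(y)\le Be^{-|y|/B}$, and $p(y')\le Bp(y)$ whenever $|y-y'|\le1$.*

Taking for $P_0$ a product of Laplace distributions, we see that (M) holds, with $B$ depending only on $d$, for every increasing function of $d$ independent real random variables. This includes all laws with independent coordinates. It also includes, by the conditional quantile construction, all laws in which each coordinate is stochastically increasing in the preceding ones. Laws whose copula density is bounded away from $0$ and $\infty$ satisfy (M) as well. In each case the marginals are arbitrary.

Put $D_n=n^{1-2/d}$ if $d\ge3$, $D_n=(1+\log n)^4$ if $d=2$, and
$$R_n(t)=t^{d/(d+1)}+(tD_n)^{1/2}+D_n .$$
The main result is Theorem 3.1.

*Under* (M), *for every $n$ and every symmetric increasing $A$ with $I(A)<\infty$,*
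$$\bigl|\log\Pr\{X\in A\}+I(A)\bigr|\le C\,R_n(I(A)),\tag{1.3}$$
*where $C$ depends only on $d$ and $B$.*

Hence $\log\Pr\{X\in A\}\sim-I(A)$ whenever $I(A)/D_n\to\infty$. Three further results describe the limits of this statement.

(i) For $d\ge3$, the uniform law on the cube and large $n$, an error of order $R_n(I)$ occurs for every $I\in[D_n,n]$. In particular $n^{1-2/d}$ is the exact threshold, with no logarithmic factor (Theorem 4.1). We do not claim that the power of $\log n$ for $d=2$ is optimal.

(ii) If $d$ depends on $n$, the error is $o(n+I)$ uniformly over product laws and events if and only if $n^{1/d}/\sqrt d\to\infty$ (Theorem 5.1).

(iii) Some restriction on the dependence between coordinates is necessary. For the uniform law on a simplex the exponent can be wrong by a factor $d$ (Example 3.1).

Earlier results free of topology rest mainly on convexity, as does the upper bound of Csiszár (1984). The theorem of Wu (1994) for uniform norms over classes of functions is a limit theorem and involves closures and interiors. Balsubramani (2026) gives an identity valid for each $n$, in terms of the conditional law of the sample. For the one-dimensional problem of lattice paths below a barrier, see Corwin and Parekh (2019). The order $n^{1-2/d}$ is known, up to logarithmic factors, as the statistical dimension in isotonic regression (Han, Wang, Chatterjee and Samworth (2019)).

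Our proof starts from a multinomial approximation, but the cells are not small and the order inside each cell is retained. For the lower bound, sample points are matched within each cell to prescribed points below them. This is the up-right matching problem of Karp, Luby and Marchetti-Spaccamela (1984) and Leighton and Shor (1989). For $d\ge3$ about $n^{1-1/d}$ points remain unmatched. They are passed to the next cell along the diagonal, which changes the entropy by only $O(R_n(I))$.

Section 2 contains the auxiliary lemmas and Section 3 the proof of (1.3). Statements (i) and (ii) are proved in Sections 4 and 5. Section 6 gives a Chernoff-type theorem for increasing functionals and an optimality property of the test based on $L$.

## 2. Preliminaries

Except in Section 5, the letters $C$ and $c$ denote positive constants depending only on $d$ and $B$. Let $\chi(y)=y\log y-y+1$. We often use Young's inequality
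$$m\tau\le v\chi(m/v)+v(e^\tau-1),\qquad m\ge0,\ v>0,\ \tau\in\mathbb R.\tag{2.1}$$

The first lemma is a duality of a kind familiar in order restricted estimation (cf. Polonik (1998)). It holds for every $P$.

**LEMMA 2.1.** *For every bounded increasing Borel function $u\ge0$,*
$$\sum_i\log u(x_i)-n\Bigl(\int u\,dP-1\Bigr)\le L(x).\tag{2.2}$$
*Let $V_i=\{z:z\ge x_i\}$. If some $P(V_i)$ vanishes, then $L(x)=\infty$. Otherwise there exist a bounded increasing $P$-density $g$ and pms $Q_1,\dots,Q_n$ such that*
$$Q_i(V_i)=1,\qquad\sum_iQ_i=ngP,\qquad L(x)=n\int g\log g\,dP=\sum_i\log g(x_i).$$
*In this case, for each $t\in[0,L(x)]$, some bounded increasing density $\tilde g$ satisfies*
$$n\int\tilde g\log\tilde g\,dP=t\le\sum_i\log\tilde g(x_i).\tag{2.3}$$

PROOF. If $Q\succeq\hat P_x$, then $\sum\log u(x_i)\le n\int\log u\,dQ$, and (2.2) follows from (2.1). If $P(V_i)=0$, no such $Q$ is absolutely continuous with respect to $P$.

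Otherwise the function $\sum\log c_i-n\int\max_ic_i1_{V_i}\,dP$ attains its maximum on $(0,\infty)^n$. At a maximizer put $g=\max_ic_i1_{V_i}$. The integral is a finite sum of maxima of linear functions. The first order condition therefore yields functions $\vartheta_i\ge0$, with sum $1$ on $\bigcup V_i$, such that $\vartheta_i$ vanishes outside $V_i\cap\{g=c_i\}$ and $nc_i\int\vartheta_i\,dP=1$.

Put $Q_i=nc_i\vartheta_iP$. Then $\sum Q_i=ngP$ and $gP\succeq\hat P_x$. Since $g$ is increasing and takes the value $c_i$ somewhere on $V_i$, we have $g(x_i)=c_i$. Thus $L(x)\le n\int g\log g\,dP=\sum\log g(x_i)$, and (2.2) gives equality.

Finally let $g_\alpha=1-\alpha+\alpha g$, $0\le\alpha\le1$. Since $(g-g_\alpha)\log g_\alpha\ge0$,
$$\sum\log g_\alpha(x_i)=n\int g\log g_\alpha\,dP\ge n\int g_\alpha\log g_\alpha\,dP .$$
The last expression runs continuously from $0$ to $L(x)$, which proves (2.3). □

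The maximization may be restricted to rational $c_i$, so $L$ is a Borel function. It is clearly symmetric and increasing.

**REMARK 2.1.** Let $P$ be the image of $P_0$ under an increasing map $q$, where $P_0$ has a positive density, and let $L_0$ be the statistic (1.2) for $P_0$. If $g$ is an increasing $P$-density, then $g\circ q$ is an increasing $P_0$-density with the same Kullback–Leibler number. Hence
$$L(q(y_1),\dots,q(y_n))\le L_0(y)<\infty .$$
Likewise the pms $Q_i$ of Lemma 2.1 lift to pms with $P_0$-densities $(dQ_i/dP)\circ q$, carried by the increasing sets $q^{-1}(V_i)$.

Next consider a countable partition into cells of positive probabilities $n_k/n$. Put $\theta_k=\log(1+1/n_k)$ and
$$H(s)=\sum_k\log\Bigl(1+\frac1{e^{s\theta_k}-1}\Bigr),\qquad0<s\le\tfrac12 .$$
For a nonnegative vector $m=(m_k)$ with sum $n$, let
$$\kappa(m)=\sum_kn_k\chi(m_k/n_k)=\sum_km_k\log(m_k/n_k),$$
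and let $\nu(m)$ be the number of its nonzero entries. Finally put $\Phi(y)=y\log(1+1/y)+\log(1+y)$.

**LEMMA 2.2.** *Let $N$ be the vector of cell counts of the sample. For every possible value $a$ of $N$, every $\lambda\ge0$ and every $m$ as above,*
$$-\log\Pr\{N=a\}\le\kappa(a)+2\sum_k\log(1+a_k),\tag{2.4}$$
$$\log E\exp\{(1-s)\kappa(N)+\lambda\nu(N)\}\le e^{\lambda+1}H(s),\tag{2.5}$$
$$\sum_k\Phi(m_k)\le2s\kappa(m)+2H(s).\tag{2.6}$$

PROOF. The first inequality follows from $0\le\log j!-j\log j+j\le2\log(1+j)$.

We have $\Pr\{N=a\}\le e^{-\kappa(a)}$, and $n_k\chi(j/n_k)\ge j\theta_k-1$ by (2.1). The expectation in (2.5) is therefore at most $\prod_k\{1+e^{\lambda+1}/(e^{s\theta_k}-1)\}$. Bernoulli's inequality gives (2.5).

For all $\tau>0$ one has $\Phi(y)\le\tau y-\log(1-e^{-\tau})$. Hence $\sum\Phi(m_k)\le s\sum m_k\theta_k+H(s)$. By (2.1),
$$\tfrac12m_k\theta_k\le n_k\chi(m_k/n_k)+(e^{\theta_k/2}+1)^{-1}.$$
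The last term is at most $-\log(1-e^{-s\theta_k})$, which is the $k$th term of $H(s)$. This proves (2.6). □

In the rest of this section $P=P_0$ is as in (M). Let $\mathbf 1=(1,\dots,1)$ and $k^\pm=k\pm\mathbf 1$. We use the partition into cubes $\Delta_k=k+[0,1)^d$, $k\in\mathbb Z^d$, and write $P_k=P(\cdot\mid\Delta_k)$. Every point of $\Delta_{k^+}$ lies above every point of $\Delta_k$. By (M), $P_k$ has Lebesgue density at most $B$, and
$$n_{k^\pm}\le Bn_k,\qquad n_k\le Cne^{-|k|/B}.$$
Let $h=1+\log n$. Call $k$ *far* if $|k|>C_1h$, where $C_1$ is so large that $n_k\le e^{-|k|/(2B)}$ for far $k$. The remaining $O(h^d)$ indices are *near*.

A near index contributes at most $C(h+\log(1/s))$ to $H(s)$, while $\theta_k\ge|k|/(2B)$ for far $k$. Hence $H(s)\le C(s^{-d}+h^{d+1})$, so that
$$st+H(s)\le CR_n(t)\qquad\text{for }s=\tfrac12(t+1)^{-1/(d+1)}.\tag{2.7}$$
For $\beta\ge1$ put $\psi(\beta)=\beta^{1-1/d}$ if $d\ge3$ and $\psi(\beta)=\beta^{1/2}(1+\log\beta)$ if $d=2$. The bound on $n_k$ gives
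$$\sum_{k:\,n_k\ge1}\psi(n_k)^2/n_k\le CD_n.\tag{2.8}$$

For a signed measure $Z$, let $\|Z\|_k$ be the supremum of $|Z(V\cap\Delta_k)|$ over increasing Borel sets $V$. Integrating over level sets gives
$$\Bigl|\int_{\Delta_k}F\,dZ\Bigr|\le2\omega\|Z\|_k\qquad\text{if $F$ is decreasing and }0\le F\le\omega.\tag{2.9}$$

Suppose that $\Delta_k$ is cut into $l^d$ equal half-open subcubes. For increasing $V$, let $V^-$ be the union of the subcubes contained in $V$, and $V^+$ the union of those meeting $V$. Each diagonal of subcubes contains at most one subcube of $V^+\setminus V^-$, so
$$P_k(V^+\setminus V^-)\le Bd/l.\tag{2.10}$$
Both $V^-$ and $V^+$ correspond to increasing subsets of $\{1,\dots,l\}^d$. There are at most $4^{l^{d-1}}$ such subsets, since each two-dimensional section is described by a lattice path.

The next lemma adapts to martingales the usual chaining bound for lower layers (cf. Dudley (1982)).

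**LEMMA 2.3.** *Let $Y_1,\dots,Y_a$ be random points of $\Delta_k$, where $Y_i$ has conditional $P_k$-density $f_i$ given its predecessors. Let $w_i:\Delta_k\to[0,1]$ depend measurably on these predecessors, and suppose that $\sum_iw_if_i\le\beta$ for a constant $\beta\ge1$. Put*
$$Z=\sum_i\{w_i(Y_i)\delta_{Y_i}-w_if_iP_k\}.$$
*Then $\|Z\|_k$ is bounded by a random variable with mean at most $C\psi(\beta)$.*

PROOF. For $|\theta|\le1$ and $0\le\xi\le1$ we have $e^{\theta\xi}\le1+\theta\xi+\theta^2\xi$. Successive conditioning gives $Ee^{\theta Z(S)}\le\exp\{\theta^2\beta P_k(S)\}$ for each Borel set $S$.

Let $J$ be the largest integer with $2^{Jd}\le\beta$, and let $0\le j\le J$. Consider a family of at most $16^{2^{j(d-1)}}$ sets of $P_k$-measure at most $C2^{-j}$. The choice $\theta=\pm(2^{jd}/\beta)^{1/2}$ shows that the maximum of $|Z|$ over this family has mean at most $C\beta^{1/2}2^{j(d-2)/2}$.

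Let $V_j^\pm$ be the approximations of $V$ with $l=2^j$, and put $V_{-1}^-=\varnothing$. Since $Z$ is the difference of two positive measures, the second of which is at most $\beta P_k$,
$$|Z(V\cap\Delta_k)|\le\sum_{j=0}^J|Z(V_j^-\setminus V_{j-1}^-)|+|Z(V_J^+\setminus V_J^-)|+C\beta2^{-J}.$$
Take the maximum of each term over $V$, use (2.10), and sum over $j$. □

The following bound is an analogue of Tsirelson's inequality for Gaussian suprema (see Vitale (1996)). Its proof is in the spirit of the mean-field estimates of Eldan (2018) and Augeri (2021).

**LEMMA 2.4.** *Let $Y_1,\dots,Y_a$ be i.i.d. with law $P_k$, $a\ge1$, and put*
$$W(u)=\sum_i\log\frac{u(Y_i)}a-\int u\,dP_k+a .$$
*Let $W$ be the supremum of $W(u)$ over increasing $u:\Delta_k\to[1,\beta]$ with $\log(\sup u/\inf u)\le\omega$. Then $\log Ee^W\le C_2\,\omega\psi(\beta)$, where $C_2$ depends only on $d$ and $B$.*

PROOF. Replacing $u$ by the maximum of $\inf u$ and the functions $u(Y_i)1_{\{z\ge Y_i\}}$ does not decrease $W(u)$. Hence $W$ is measurable. It is also bounded.

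Let $E'$ denote expectation under the law with density $e^W/Ee^W$, and let $f_i$ be the conditional $P_k$-density of $Y_i$ given its predecessors under this law. Put $\lambda=\sum f_i$. The chain rule for Kullback–Leibler numbers and convexity give
$$\log Ee^W=E'\Bigl\{W-\sum_i\int f_i\log f_i\,dP_k\Bigr\}\le E'\Bigl\{W-\int\lambda\log\frac\lambda a\,dP_k\Bigr\}.\tag{2.11}$$

Define $w_i$, with values in $[0,1]$, by $\sum_{j\le i}w_jf_j=\beta\wedge\sum_{j\le i}f_j$, and let $Z$ be as in Lemma 2.3. For admissible $u$ put $u^*=\sup u$ and $F=\log(u^*/u)$. By (2.9),
$$\sum_iF(Y_i)\ge\sum_iw_i(Y_i)F(Y_i)\ge\int(\lambda\wedge\beta)F\,dP_k-2\omega\|Z\|_k .$$
Since $\int\lambda\,dP_k=a$, it follows that
$$W(u)\le2\omega\|Z\|_k+\int\Bigl\{\lambda\log\frac{u^*}a-(\lambda\wedge\beta)F-u+\lambda\Bigr\}dP_k .$$

The integrand is at most $\lambda\log(\lambda/a)$. For $\lambda\le\beta$ this is the inequality $\lambda\log u-u+\lambda\le\lambda\log\lambda$. For $\lambda>\beta$ the difference between the two sides increases in $\lambda$, because its derivative is $\log(\lambda/u^*)\ge0$. Now apply (2.11) and Lemma 2.3. □

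It remains to add up errors over the cubes. Let $g$ be a bounded increasing $P$-density. On $\Delta_k$ put $u_k=1+n_kg$, and define
$$m_k=n\int_{\Delta_k}g\,dP,\qquad\beta_k=1+n_kg(k^+),\qquad\omega_k=\log\frac{\beta_k}{1+n_kg(k)},$$
$$G_k=\max_{-1\le j\le2}|g(k+j\mathbf 1)-1|,\qquad b_k=n_k(1+G_k).$$
Thus $\beta_ke^{-\omega_k}\le u_k\le\beta_k\le1+b_k$ and $\int u_k\,dP_k=m_k+1$.

Call $k$ *regular* if $G_k\le\frac12$ and $n_k\ge n_*$. The constant $n_*\ge1$ depends only on $d$ and $B$ and is fixed in the proof of Lemma 3.2. Let $\gamma=(2d-1)/(2d+1)$, so that $1-1/d<\gamma<d/(d+1)$, and put
$$\varepsilon_k=\begin{cases}G_k\psi(n_k)+\psi(n_k)^2/n_k&\text{if $k$ is regular},\\ \min(b_k,b_k^\gamma)&\text{otherwise.}\end{cases}$$

**LEMMA 2.5.** *For every $k$,*
$$\omega_k\psi(1+b_k)+\log(1+b_k)\le C\varepsilon_k.\tag{2.12}$$
*If $n\int g\log g\,dP\le t$, then $\sum_k\varepsilon_k\le CR_n(t)$.*

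PROOF. Inequality (2.12) follows from $\omega_k\le4G_k$ for regular $k$, and from $\omega_k\le\log(1+b_k)$ and $\gamma>1-1/d$ for the other $k$.

If $g(k)\ge1$, then $\chi(g)\ge\chi(g(k))$ on $\Delta_k$. If $g(k)\le1$, the same holds on $\Delta_{k^-}$. Hence $\sum n_k\chi(g(k))\le2Bt$. Since $\chi(1+G)\le\chi(1-G)$ for $0\le G\le1$, we obtain
$$\sum_kn_k\chi(1+G_k)\le Ct.\tag{2.13}$$
In particular the sum of $n_kG_k^2$ over regular $k$ is at most $Ct$. By (2.8) and the Cauchy–Schwarz inequality, the regular indices contribute at most $C\{(tD_n)^{1/2}+D_n\}$.

For irregular $k$ we have $b_k\le Cn_k\chi(1+G_k)+C$. By Hölder's inequality the near irregular indices contribute at most $C(t+h^d)^\gamma h^{d(1-\gamma)}$. This is $O(R_n(t))$. For $d=2$, use
$$t^{3/5}h^{4/5}=(t^{2/3})^{3/5}\{(th^4)^{1/2}\}^{2/5}.$$
For $d\ge3$ the same interpolation applies, because every power of $h$ is $O(D_n)$.

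Finally, (2.1) with $\tau=|k|/(4B)$ and (2.13) give $\sum_{\text{far}}|k|b_k\le C(t+1)$. Let $\rho=(t+1)^{1/(d+1)}$. The far indices with $|k|>\rho$ contribute at most $C(t+1)/\rho$. Since $\gamma/(1-\gamma)=d-\frac12$, Hölder's inequality bounds the contribution of the other far indices by
$$C(t+1)^\gamma\Bigl(\sum_{0<|k|\le\rho}|k|^{-d+1/2}\Bigr)^{1-\gamma}\le C(t+1)^\gamma\rho^{(1-\gamma)/2}.$$
Both bounds equal $C(t+1)^{d/(d+1)}$. □

## 3. Basic results

In the next two lemmas $P=P_0$.

**LEMMA 3.1.** *For all $t\ge0$, $\ \Pr\{L(X)\ge t\}\le\exp\{-t+CR_n(t)\}$.*

PROOF. Condition on the cube in which each observation falls, and let $a=(a_k)$ be the vector of counts. The cubes then carry independent samples from the pms $P_k$.

For an occupied cube and integers $j,l\ge0$, let $W_{k,j,l}$ be the variable $W$ of Lemma 2.4 with $\beta=e^j$ and $\omega=l/\psi(e^j)$. Put
$$W_k^*=\sup_{j,l}\{W_{k,j,l}-(C_2+1)l-j-1\}.$$
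The conditional mean of $\exp W_k^*$ is at most $\sum_{j,l}e^{-l-j-1}<1$.

Suppose that $L(X)\ge t$, and let $g$ be the density $\tilde g$ of (2.3). The function $u_k$ is admissible for $j=\lceil\log\beta_k\rceil$ and $l=\lceil\omega_k\psi(e^j)\rceil$. Hence $W(u_k)\le W_k^*+C(1+\varepsilon_k)$ by (2.12). Since $g\le u_k/n_k$ on $\Delta_k$,
$$\sum_{X_i\in\Delta_k}\log g(X_i)\le a_k\log\frac{a_k}{n_k}+W(u_k)+m_k+1-a_k .$$
The sum of $m_k-a_k$ over the occupied cubes is at most $0$. Thus (2.3) and Lemma 2.5 give
$$t-CR_n(t)\le\kappa(a)+C\nu(a)+\sum_{k:\,a_k>0}W_k^* .$$

The right side does not involve $g$. Multiply by $1-s$, with $s$ as in (2.7), and apply the exponential Markov inequality. The variables $W_k^*$ contribute a conditional factor of at most $1$. Now (2.5) and (2.7) complete the proof. □

**LEMMA 3.2.** *Let $g$ be a bounded increasing $P$-density and put $t=n\int g\log g\,dP$. Let $Q_1,\dots,Q_n$ be pms with $\sum Q_i=ngP$, and let $V_i$ be increasing Borel sets with $Q_i(V_i)=1$. Then the probability $\pi$ that the sample can be renumbered so that $X_i\in V_i$ for all $i$ satisfies*
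$$\pi\ge\exp\{-t-CR_n(t)\}.$$

PROOF. *Step 1. Choice of evenly spread points $y_i\in V_i$.* We use the rounding device of Shmoys and Tardos (1993). Cut $\Delta_k$ into $l_k^d$ subcubes, where $l_k=\lceil\beta_k^{1/d}\rceil$. List all subcubes in one sequence, cube by cube and lexicographically within each cube. Divide this sequence into consecutive pieces $J_1,\dots,J_n$ of $ngP$-measure $1$, splitting subcubes where necessary.

The matrix $(Q_i(J_j))$ is doubly stochastic. By Birkhoff's theorem there is a random permutation $\sigma$ with $\Pr\{\sigma(i)=j\}=Q_i(J_j)$. Draw $y_i$ from $Q_i(\cdot\mid J_{\sigma(i)})$. Then $y_i$ has law $Q_i$, and each piece contains exactly one of the points.

Let $\eta=\sum\delta_{y_i}$ and $a_k=\eta(\Delta_k)$. Almost surely, $\eta$ and $ngP$ differ by at most $2$ on every run of consecutive subcubes. Each set $V^\pm$ in $\Delta_k$ consists of at most $l_k^{d-1}$ runs. By (2.10),
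$$|a_k-m_k|\le2,\qquad\|\eta-ngP\|_k\le2l_k^{d-1}+Bd\beta_k/l_k\le C\psi(\beta_k).\tag{3.1}$$
Fix a realization for which (3.1) holds and $y_i\in V_i$ for all $i$. It suffices that the observations can be assigned to the $y_i$ so that each lies above its partner.

*Step 2. Matching.* Let $\mu_k=u_kP_k/(m_k+1)$, and let $Z_1,Z_2,\dots$ be i.i.d. with law $\mu_k$. The measure $a_k\mu_k$ has $P_k$-density at most $2\beta_k$, and $\|a_k\mu_k-ngP\|_k\le4$. By Lemma 2.3 with $w_i=1$, together with (3.1), the event
$$\Bigl\|\sum_{j\le a_k}\delta_{Z_j}-\eta\Bigr\|_k\le r_k:=\lceil C_3\psi(\beta_k)\rceil\tag{3.2}$$
has probability at least $\frac12$ for a suitable $C_3=C_3(d,B)$.

Apply (3.2) to the increasing hull of any subset of the $y_i$ in $\Delta_k$. The defect form of Hall's theorem then shows that at least $a_k-r_k$ of these $y_i$ can be matched to distinct points $Z_j$, $j\le a_k$, above them.

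Put
$$M_k=\min(a_k,\,r_k+r_{k^+}),\qquad N_k=a_k-M_k+M_{k^-},$$
so that $\sum N_k=n$. Let $E_k$ be the set of $z\in\Delta_k^{N_k}$ with the following two properties:

(a) $a_k-M_k$ of the $y_i$ in $\Delta_k$ can be matched to distinct $z_j$ above them;

(b) $\|\sum_j\delta_{z_j}-\eta\|_k\le r_k+|N_k-a_k|$.

Suppose that every cube contains $N_k$ observations, forming an element of $E_k$. After the matchings in (a), exactly $M_k$ of the $y_i$ remain in $\Delta_k$, and exactly $M_k$ observations remain in $\Delta_{k^+}$. These can be paired arbitrarily, so the required assignment exists.

We now bound $\mu_k^{N_k}(E_k)$. Assume (3.2). If $N_k\ge a_k$, then $(Z_1,\dots,Z_{N_k})\in E_k$. If $N_k<a_k$, some $N_k$ of the points $Z_1,\dots,Z_{a_k}$ form an element of $E_k$. If moreover $M_{k^-}\ge r_k$, then any $N_k$ of them do, since deleting $M_k-M_{k^-}$ points leaves at least $a_k-M_k$ matched pairs. Therefore
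$$\mu_k^{N_k}(E_k)\ge\tfrac12(1+a_k)^{-M_k},\qquad\text{and}\qquad\mu_k^{N_k}(E_k)\ge\tfrac12\quad\text{if }a_{k^-}\ge r_k.\tag{3.3}$$
If $G_k\le\frac12$, then $a_{k^-}\ge n_k/(2B)-2$ and $\beta_k\le1+2n_k$. Since $\psi(\beta)=o(\beta)$, we can fix $n_*$ so that $a_{k^-}\ge r_k$ for all regular $k$.

*Step 3. The probability of this configuration.* Call $k$ *active* if $a_k+a_{k^-}>0$. Only active cubes have $N_k>0$, and there are at most $2\nu(a)$ of them. By (2.4) and a change of measure from $P_k$ to $\mu_k$,
$$-\log\pi\le\sum_{\text{active}}\Bigl\{N_k\log\frac{N_k}{m_k+1}+2\log(1+N_k)-\log\mu_k^{N_k}(E_k)+\sup_{z\in E_k}\sum_j\log\frac{u_k(z_j)}{n_k}\Bigr\}.$$

Put $\varphi_k=\log(\beta_k/n_k)$. By (b), and (2.9) with $F=\log(\beta_k/u_k)$, the supremum is at most
$$\sum_{y_i\in\Delta_k}\log\frac{u_k(y_i)}{n_k}+(N_k-a_k)\varphi_k+2\omega_k(r_k+|N_k-a_k|).$$
Summation by parts gives $\sum(N_k-a_k)\varphi_k=\sum M_k(\varphi_{k^+}-\varphi_k)$. Also, over the active cubes, $\sum(N_k-m_k-1)=\sum(a_k-m_k-1)$, and each term on the right is at most $1$. Hence
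$$-\log\pi\le\sum_k\sum_{y_i\in\Delta_k}\log\Bigl(g(y_i)+\frac1{n_k}\Bigr)+\sum_{\text{active}}(1+T_k+T_k'),\tag{3.4}$$
where
$$T_k=2\log(1+N_k)+2\omega_k(r_k+|N_k-a_k|),$$
$$T_k'=(m_k+1)\chi\Bigl(\frac{N_k}{m_k+1}\Bigr)-\log\mu_k^{N_k}(E_k)+M_k(\varphi_{k^+}-\varphi_k).$$

The numbers $\beta_{k^-},\beta_k,\beta_{k^+}$ are at most $1+Bb_k$. Thus $r_k$, $M_k$, $|N_k-a_k|$ and $|N_k-m_k-1|$ are all at most $C\psi(1+b_k)$. By (2.12), $T_k\le C(1+\varepsilon_k)$. We show that the same bound holds for $T_k'$.

Let $k$ be regular. Since $\chi(y)\le(y-1)^2$, the first term of $T_k'$ is at most $C\psi(n_k)^2/n_k$. The second is at most $\log2$, by (3.3). For the third, $\varphi_k=\log(g(k^+)+1/n_k)$ gives $\varphi_{k^+}-\varphi_k\le C(G_k+1/n_k)$. Hence $T_k'\le C(1+\varepsilon_k)$.

Let $k$ be irregular. We use the first part of (3.3) and the inequalities
$$v\chi(N/v)\le|N-v|\{1+\log(1+N)\}\quad(v\ge1),\qquad\varphi_{k^+}-\varphi_k\le\log(B\beta_{k^+}).$$
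They give $T_k'\le C\psi(1+b_k)\log(2+b_k)\le C(1+\varepsilon_k)$.

By Lemma 2.5, the last sum in (3.4) is therefore at most $C\nu(a)+CR_n(t)$.

Now take the expectation over $y_1,\dots,y_n$. The mean of $\eta$ is $ngP$ and the function $y\log(1+1/y)$ is concave. So the first sum in (3.4) has mean at most $t+\sum m_k\log(1+1/m_k)$. Further,
$$E\nu(a)\le\sum\min(1,m_k)\le2\sum\log(1+m_k).$$
Consequently $-\log\pi\le t+C\sum\Phi(m_k)+CR_n(t)$. Since $\kappa(m)\le t$ by Jensen's inequality, the lemma follows from (2.6) and (2.7). □

We return to a general $P$.

**THEOREM 3.1.** *Let $P$ satisfy* (M). *There is a constant $C=C(d,B)$ such that, for every $n$ and every symmetric increasing set $A$ with $I(A)<\infty$,*
$$\bigl|\log\Pr\{X\in A\}+I(A)\bigr|\le C\bigl\{I(A)^{d/(d+1)}+(I(A)D_n)^{1/2}+D_n\bigr\}.$$
*If $I(A)=\infty$, then $\Pr\{X\in A\}=0$.*

PROOF. By Remark 2.1, Lemma 3.1 holds for $P$, and $L(X)$ is finite almost surely. Since $A\subset\{L\ge I(A)\}$, this gives the upper bound and the last assertion.

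Let $x\in A$ with $L(x)<\infty$. Lift the objects $g,Q_i,V_i$ of Lemma 2.1 to $P_0$ as in Remark 2.1, and apply Lemma 3.2. With probability at least $\exp\{-L(x)-CR_n(L(x))\}$, some rearrangement of the sample lies above $x$, and then $X\in A$. Let $L(x)$ decrease to $I(A)$. □

**COROLLARY 3.1.** *Let $P$ satisfy* (M), *and let $\Omega$ be a set of pms such that $Q\succeq Q'\in\Omega$ implies $Q\in\Omega$. If $t=nK(\Omega,P)<\infty$, then the outer probability of $\{\hat P_X\in\Omega\}$ is at most $\exp\{-t+CR_n(t)\}$.*

PROOF. The event is contained in $\{L(X)\ge t\}$. □

Thus the upper bound in Sanov's theorem holds for these sets without passing to a closure. The following example shows that (M) cannot simply be dropped.

**EXAMPLE 3.1.** Let $P$ be uniform on the simplex $\{z\ge0:\sum_jz^{(j)}\le1\}$ in $\mathbb R^d$. Let $A$ be the event that some observation has coordinate sum at least $1-e^{-n}$. Then $\Pr\{X\in A\}\ge e^{-n}$.

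The orthant $V$ above such an observation has $P(V)\le e^{-dn}$. If $P(V)=0$, then $L=\infty$. Otherwise take $u=1+1_V/(nP(V))$ in (2.2). This gives $I(A)\ge dn-\log n-1$.

## 4. Exactness of the remainder

In this section $P$ is uniform on $[0,1]^d$. The set $A_t=\{L\ge t\}$ is symmetric and increasing. Moreover $I(A_t)=t$, because $L(z,\dots,z)=-n\log P\{z':z'\ge z\}$ takes every nonnegative value.

**THEOREM 4.1.** *Let $d\ge3$. There are constants $c,C,n_0$, depending only on $d$, such that*
$$cR_n(t)\le\log\Pr\{X\in A_t\}+t\le CR_n(t)\qquad\text{for }n\ge n_0,\quad D_n\le t\le n.$$
*Moreover $\Pr\{L(X)\ge cD_n\}\to1$.*

PROOF. The upper bound is Theorem 3.1. For the lower bound we produce the terms $(tD_n)^{1/2}$ and $t^{d/(d+1)}$ separately. The first is needed only for $t\le n/2$, since the second dominates it when $t>n/2$. Throughout, $n$ is large.

Let $\mathrm{kl}(\alpha,v)$ be the Kullback–Leibler number of two Bernoulli laws. By (1.2), every increasing set $U$ with $\hat P_x(U)\ge P(U)$ satisfies
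$$L(x)\ge n\,\mathrm{kl}(\hat P_x(U),P(U))\ge2n(\hat P_x(U)-P(U))^2.\tag{4.1}$$

Cut the cube into $l^d$ subcubes, $l=\lfloor n^{1/d}\rfloor$, indexed by $\{0,\dots,l-1\}^d$. Let $V$ be the union of those with index sum at least $\lfloor d(l-1)/2\rfloor$. Then $v=P(V)\to\frac12$, and the lowest layer of $V$ has at least $cl^{d-1}$ subcubes. Remove from $V$ the subcubes of this layer that contain no observation. The remaining set $U$ is increasing within the cube, and $\hat P_X(U)=\hat P_X(V)$.

Condition on the number $j$ of observations in $V$. Each subcube of the layer is then empty with probability at least $c$, and these events are negatively correlated. By Chebyshev's inequality,
$$P(U)\le v-\delta,\qquad\delta=cn^{-1/d},\tag{4.2}$$
with conditional probability tending to $1$, uniformly in $j$. Since $\hat P_X(V)-v=O_P(n^{-1/2})$ and $d\ge3$, the last assertion of the theorem follows from (4.1).

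For $j\ge nv$ put $J_j=n\,\mathrm{kl}(j/n,v)$, so that $J_j\le5n(j/n-v)^2$. For $\alpha\ge v$,
$$\mathrm{kl}(\alpha,v-\delta)-\mathrm{kl}(\alpha,v)=\int_{v-\delta}^v\frac{\alpha-y}{y(1-y)}\,dy\ge4\delta(\alpha-v).$$
So (4.2) implies $L(X)\ge J_j+c_1(J_jD_n)^{1/2}$ for a constant $c_1\in(0,1]$. The count $j$ has probability at least $e^{-J_j}/(n+1)$.

The numbers $J_j$ increase from $o(1)$ to more than $n/2$ in steps of size $O(\log n)$. For $D_n\le t\le n/2$, take the first $j$ with $J_j\ge t-\frac12c_1(tD_n)^{1/2}$. Then $J_j\ge t/2$, and hence $J_j+c_1(J_jD_n)^{1/2}\ge t$. It follows that
$$\log\Pr\{L(X)\ge t\}+t\ge\tfrac12c_1(tD_n)^{1/2}-O(\log n)\ge c(tD_n)^{1/2}.$$

For the second term put $V_i=\{z\ge X_i\}$ and $w_i=-\log(nP(V_i))$. The variable $w_i+\log n$ has the gamma law with shape $d$. So the density of $w_i$ at $w>0$ is at least $e^{-w}w^{d-1}/\{n(d-1)!\}$. Let $j=\lfloor c_2t^{d/(d+1)}\rfloor$ and $w_0=t/(2j)$. Since $t\ge D_n$, we have $n\Pr\{w_1\ge w_0\}\to0$.

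Consider the event that exactly $j$ of the $w_i$ are at least $w_0$ and that their sum lies in $[t+j,t+j+1]$. On this event $L(X)\ge t$, by (2.2) with $u=1+\sum e^{w_i}1_{V_i}$, the sum being taken over these $j$ indices.

The admissible values of the $j$ variables fill a set of volume at least $w_0^{j-1}$, and $\binom nj\ge(n/j)^j$. The event therefore has probability at least
$$\frac{e^{-t}}{2ew_0}\Bigl(\frac{w_0^d}{ej(d-1)!}\Bigr)^j .$$
For small $c_2$ the expression in parentheses is at least $e$. Hence $\log\Pr\{L(X)\ge t\}+t\ge j/2$. □

In particular, for $d\ge3$, the condition $I(A)/n^{1-2/d}\to\infty$ for $\log\Pr\{X\in A\}\sim-I(A)$ cannot be replaced by $I(A)\ge Mn^{1-2/d}$ with any constant $M$.

**REMARK 4.1.** The density $g$ of Lemma 2.1 is the maximum likelihood estimator among increasing densities, and $K(gP,P)=L(X)/n$. For $d\ge3$ and uniform $P$, its Kullback–Leibler loss is thus of exact order $n^{-2/d}$ in probability.

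## 5. Growing dimension

The constant in Theorem 3.1 depends on $d$. On the exponential scale, the admissible growth of $d$ can be determined exactly.

**THEOREM 5.1.** *Let $d=d(n)$.*

(a) *If $n^{1/d}/\sqrt d\to\infty$, there is a sequence $\eta_n\to0$ such that*
$$\bigl|\log\Pr\{X\in A\}+I(A)\bigr|\le\eta_n(n+I(A))$$
*for all large $n$, all product pms $P$ on $\mathbb R^d$, and all symmetric increasing $A$ with $I(A)<\infty$.*

(b) *Otherwise, for $P$ uniform on $[0,1]^d$, there are $c>0$ and symmetric increasing sets $A_n$ such that $cn\le I(A_n)<\infty$ and $\Pr\{X\in A_n\}\to1$ along a subsequence.*

PROOF. (a) Represent $P$ as an increasing image of the standard normal law $P_0$ on $\mathbb R^d$, and let $Y$ be the corresponding normal sample. Choose $\epsilon=\epsilon_n$ such that
$$\delta=\epsilon(d/2)^{1/2}\to0,\qquad\epsilon n^{1/d}\to\infty .$$
We apply Lemma 2.2 to the partition into cubes of side $\epsilon$. For fixed $s$, the $k$th term of $H(s)$ is at most $C_sn_k^s$, where $C_s$ depends only on $s$. Also $\sum_k(n_k/n)^s\le(C_s\epsilon^{s-1})^d$, because this sum factorizes over the coordinates. Hence
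$$H(s)\le C_sn\{C_s(\epsilon n^{1/d})^{s-1}\}^d=o(n).\tag{5.1}$$

Let $Q^+$ denote the translate of $Q$ by $\epsilon\mathbf 1$, and write $K=K(Q,P_0)$. The standard entropy inequality gives $\int\sum_jz^{(j)}dQ\le(2dK)^{1/2}$. So for $\delta\le1$,
$$K(Q^+,P_0)=K+\epsilon\int\sum_jz^{(j)}dQ+\delta^2\le(K^{1/2}+\delta)^2\le(1+\delta)K+2\delta.\tag{5.2}$$

Let $N$ be the vector of counts of $Y$. Let $Q$ give mass $N_k/n$ to the $k$th cube, distributed proportionally to $P_0$. Then $nK(Q,P_0)=\kappa(N)$ and $Q^+\succeq\hat P_Y$. By Remark 2.1 and (5.2), $L(X)\le(1+\delta)\kappa(N)+2\delta n$. Now (2.5) gives
$$\log\Pr\{X\in A\}\le-\frac{1-s}{1+\delta}(I(A)-2\delta n)+eH(s).\tag{5.3}$$

Conversely, let $x\in A$ with $L(x)<\infty$. Draw $y_1,\dots,y_n$ independently from the lifted pms $Q_i$ of Remark 2.1. Let $a$ be the vector of counts of the points $y_i+\epsilon\mathbf 1$, and put $m=Ea$. By (5.2) and Jensen's inequality, $\kappa(m)\le(1+\delta)L(x)+2\delta n$.

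If $N=a$, some rearrangement of $Y$ lies above $y$, and so $X\in A$. Since $Ea_k^2\le m_k^2+m_k$, Jensen's inequality gives $Ea_k\log a_k\le m_k\log(m_k+1)$. Taking expectations in (2.4) and using (2.6), we find
$$-\log\Pr\{X\in A\}\le\kappa(m)+2\sum_k\Phi(m_k)\le(1+4s)\kappa(m)+4H(s).\tag{5.4}$$
As $s$ is arbitrarily small, (a) follows from (5.1), (5.3) and (5.4).

(b) Along a subsequence we have $n\le(M\sqrt d)^d$ for some constant $M$, and therefore $d\to\infty$. Put $\zeta(z)=d^{-1/2}\sum_j(z^{(j)}-\frac12)$ and $\alpha=1/(2eM)$. Let $U$ be the union of $\{\zeta>\alpha\}$ and the orthants $\{z\ge X_i\}$ for which $\zeta(X_i)\ge0$.

Each of these orthants meets $\{\zeta\le\alpha\}$ in a set of volume at most $(\alpha\sqrt d)^d/d!\le(e\alpha/\sqrt d)^d$. Thus $P(U)\le P\{\zeta>\alpha\}+2^{-d}$. By the central limit theorem this bound tends to a limit below $\frac12$.

On the other hand, $\hat P_X(U)\ge\hat P_X\{\zeta\ge0\}\to\frac12$ in probability. By (4.1), the sets $A_n=\{L\ge cn\}$ have the required properties for small $c$. □

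The condition in (a) holds if $d\le2\log n/\log\log n$. It fails if the constant $2$ is replaced by a larger one and the inequality is reversed.

## 6. Increasing statistics

Let $\Lambda^*$ be the set of compactly supported pms on $\mathbb R^{d'}$. For $T:\Lambda^*\to\mathbb R^l$ and $r\in\mathbb R^l$, put $\Omega_r=\{Q\in\Lambda^*:T(Q)\ge r\}$. We assume that $T(\hat P_X)$ is measurable. Let $Q_\epsilon$ denote the translate of $Q$ by $-\epsilon\mathbf 1$.

**THEOREM 6.1.** *Let $P$ satisfy* (M). *Suppose that $Q\succeq Q'$ implies $T(Q)\ge T(Q')$, and that $T(Q_\epsilon)\to T(Q)$ as $\epsilon\downarrow0$ for each $Q\in\Lambda^*$. If $\delta\mapsto K(\Omega_{r+\delta\mathbf 1},P)$ is continuous from the right at $0$, then*
$$\lim_{n\to\infty}n^{-1}\log\Pr\{T(\hat P_X)\ge r\}=-K(\Omega_r,P).$$

PROOF. Let $T(\hat P_x)\ge r$ and $L(x)<\infty$. Condition each $Q_i$ of Lemma 2.1 on a large ball and take the average. The resulting pm dominates $\hat P_x$, so it belongs to $\Omega_r$. As the ball grows, its density converges boundedly to $g$. Hence $L(x)\ge nK(\Omega_r,P)$, and Theorem 3.1 gives the upper bound.

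For the lower bound let $\delta>0$ and $Q\in\Omega_{r+\delta\mathbf 1}$ with $K(Q,P)<\infty$. Choose $\epsilon$ with $T(Q_\epsilon)\ge r$. Let $S_1,\dots,S_J$ be the cubes of positive $Q$-measure in a grid of mesh $\epsilon$.

The set $U$ of points lying above all their lower corners has $P(U)>0$. Indeed, $q^{-1}(U)$ is a finite intersection of nonempty increasing subsets of $\mathbb R^d$, so it contains an orthant.

Put $n'=\sum_j\lfloor nQ(S_j)\rfloor$. Suppose that, for each $j$, exactly $\lfloor nQ(S_j)\rfloor$ of the first $n'$ observations fall in $S_j$, and that the remaining $n-n'\le J$ observations fall in $U$. Then $\hat P_X\succeq Q_\epsilon$, and so $T(\hat P_X)\ge r$. By Stirling's formula this event has probability at least $\exp\{-nK(Q,P)-O(\log n)\}$. Take the infimum over $Q$ and let $\delta\downarrow0$. □

The assumptions on $T$ hold for the mean vector, for vectors of coordinatewise $L$-statistics with nonnegative integrable weight functions, and for $V$-statistics with continuous increasing kernels. Neither trimming nor a moment condition is required. On each line parallel to $\mathbf 1$, the right-continuity condition fails for at most countably many $r$.

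Finally we obtain an analogue of Hoeffding's optimality theorem for the likelihood ratio test. For a real statistic $T$, let $\pi_T(x)=\Pr\{T(X)\ge T(x)\}$ be the level attained at the sample $x$.

**THEOREM 6.2.** *Let $P$ satisfy* (M). *For every $n$, every symmetric increasing Borel statistic $T$ and every $x$ with $L(x)<\infty$,*
$$\log\pi_L(x)\le\log\pi_T(x)+CR_n(L(x)),\qquad\bigl|\log\pi_L(x)+L(x)\bigr|\le CR_n(L(x)).$$

PROOF. The set $\{T\ge T(x)\}$ is symmetric and increasing and contains $x$, so its value of $I$ is at most $L(x)$. For $T=L$ there is equality. Apply Theorem 3.1 to both sets. □

Thus, along any sequence of samples with $L(x)/D_n\to\infty$, no symmetric increasing test attains a level smaller than that of the likelihood ratio test, to first order in the exponent. This remains true if the competing test is chosen after seeing the data.
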